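\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Qsf}{\mathsf{Q}}
\newcommand{\Nbf}{\mathbf{N}}
\newcommand{\Ubf}{\mathbf{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Bcal}{\mathcal{B}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Rcal}{\mathcal{R}}
\newcommand{\Clin}{\mathcal{C}_{\rm lin}}
\newcommand{\Rout}{R_{\rm out}}
\newcommand{\Rlin}{R_{\rm lin}}
\newcommand{\Rcap}{R_{\rm cap}}
\newcommand{\tp}[1]{\mathsf{#1}}

\begin{document}
\title{On the Three-User Layered Packet Erasure Broadcast Channel with Feedback:\\ Linear Capacity Region and Gap to Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the memoryless Layered Packet Erasure Broadcast Channel (LPE-BC) with Channel Output Feedback (COF), for which Li, Tuninetti and Devroye gave a general outer bound and two-user inner bounds. We consider three users, any number of layers, and packets that are vectors over a finite field. For every joint distribution of the users' states, we determine exactly the region achievable by linear codes. It is a computable polytope, and it contains $4/5$ of the capacity region of arbitrary codes. For exchangeable users, linear codes achieve at least $18/19$ of the known sum-rate outer bound, and this constant cannot be improved. Under an explicit condition they meet that bound, which gives the sum capacity. For independent and identically distributed users and even packet length, the linear sum capacity is a minimum over four weights. Whether nonlinear codes can outperform linear ones is left open.
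\end{abstract}

\section{Introduction}
\label{sec:intro}
In a wireless downlink, a base station serves several users over a fading Broadcast Channel (BC), and it often learns the fading only after transmitting. Such feedback does not help when the BC is physically degraded~\cite{ElGamal}. For other BCs it can enlarge the capacity region~\cite{Ozarow,MAT}, because the sender can exploit what each user has overheard.

The Layered Packet Erasure BC (LPE-BC) is a finite-alphabet model of the fading Gaussian BC. The input is an ordered list of packets, called layers, and each user gets a prefix of random length. Tse and Yates~\cite{TseYates} introduced the model and found its capacity region without feedback. Li, Tuninetti and Devroye~\cite{LTD} added Channel Output Feedback (COF). They proved an outer bound for any number of users and inner bounds for two users, which meet for some channels. A similar outer bound for parallel erasure BCs appears in~\cite{Geng}.

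With one layer, the LPE-BC is the packet erasure BC. Its capacity region with COF was found for two users in~\cite{GT}, and for three users in~\cite{Wang,GGT}. With several inputs, the two-user erasure BC with COF was solved by Wang and Han~\cite{WangHan}. They classify coded packets by their position relative to the users' message and knowledge spaces, and optimize over these ``coding types'' by linear programming. To our knowledge, no published characterization covers three users and several layers, even for linear codes.

\paragraph*{Contributions}
We treat three users, any number of layers, and packets in $\FF^{\ell}$ for any finite field $\FF$ and any $\ell\ge1$.
\begin{enumerate}
\item For every state distribution, we give matching outer and inner bounds for linear codes (Theorems~\ref{thm:linouter} and~\ref{thm:main}).
\item The resulting region contains $4/5$ of the capacity region of arbitrary codes (Theorem~\ref{thm:gap}).
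\item For exchangeable users, we determine the sum capacity to within a factor $18/19$, and exactly under an explicit condition (Theorem~\ref{thm:exch}).
\item For independent and identically distributed (i.i.d.) users and even $\ell$, we give an explicit formula for the linear sum capacity (Theorem~\ref{thm:iid}). It shows that linear codes cannot always reach the outer bound of~\cite{LTD}, even at equal rates, and that $18/19$ is sharp for them.
\end{enumerate}
The exact capacity region of arbitrary codes is not settled here.

Our \emph{templates} extend the coding types of~\cite{WangHan}, the closest earlier work. The subspaces in~\eqref{eq:Lambda}, and the use of random coding to serve users with different side information, come from the solution by Yao and Jafar of the three-user linear computation broadcast problem~\cite{YaoJafar}. That problem has a noiseless channel and fixed side information. Here we determine how these subspaces can be made to evolve under erasures and feedback.

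\paragraph*{Paper Organization}
The model and the known outer bound are in Section~\ref{sec:model}. The new bounds are proved in Section~\ref{sec:bounds} and evaluated for two channels in Section~\ref{sec:numerical}. Section~\ref{sec:concl} lists what remains open.

\section{System Model and Known Results}
\label{sec:model}
In each slot the transmitter sends $\Qsf$ packets $X^{\Qsf}=(X_1,\ldots,X_{\Qsf})$, each in $\FF^\ell$. This makes $m:=\ell\Qsf$ field symbols per slot. User $k\in[3]$ observes $Y_k=X^{N_k}$, the first $N_k$ packets. The state $\Nbf=(N_1,N_2,N_3)\in[0:\Qsf]^3$ has an arbitrary joint distribution, is i.i.d.\ over slots, and is independent of the messages.

The messages $W_1,W_2,W_3$ are independent and uniform, with rates $R_k$ in packets per slot. As in~\cite{LTD}, the input in slot $t\in[n]$ is a function of the messages and of $\Nbf^{t-1}$, and user $k$ decodes $W_k$ from $(Y_k^n,\Nbf^n)$. The capacity region $\Ccal$ is the closure of the set of rates achievable with vanishing error probability $P_e$.

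A code is \emph{linear} if $W_k\in\FF^{b_k}$ with $b_k\ge n\ell R_k$, and every symbol sent in slot $t$ is a linear form in the messages whose coefficients are functions of $\Nbf^{t-1}$. Coding across users, layers and symbols of a packet is allowed, and the decoders are arbitrary. The corresponding region is $\Clin\subseteq\Ccal$.

For a nonempty set $\Acal\subseteq[3]$ and a layer $q$, let
\[
N_\Acal:=\max_{k\in\Acal}N_k,\qquad p_\Acal(q):=\Pr[N_\Acal\ge q].
\]
We write $p_{12}$ for $p_{\{1,2\}}(q)$, and so on, leaving $q$ implicit. The probability that only user~1 receives layer $q$ is
\[
s:=p_{123}-p_{23}.
\]
For three users, the known outer bound reads as follows.

\begin{theorem}[COF: outer bound from~\cite{LTD}]
\label{thm:LTD}
Every $(R_1,R_2,R_3)\in\Ccal$ satisfies
\[
\omega_1R_k+\omega_2R_i+\omega_3R_j\le\sum_{q\in[\Qsf]}\max(\omega_1p_k,\,\omega_2p_{ki},\,\omega_3p_{123})
\]
for all orderings $(k,i,j)$ of the users and all $\omega\in\mathbb{R}_+^3$.
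\end{theorem}

\section{Capacity of the Three-User LPE-BC with COF}
\label{sec:bounds}

\paragraph*{Templates}
All vector spaces are finite dimensional over $\FF$. Let $\Ubf=(U_1,U_2,U_3)$ be three subspaces with sum $V$. For user $k$, with $i<j$ the other two users, define $\Lambda_{k,a}=\Lambda_{k,a}(\Ubf)$ by
\begin{equation}
\begin{aligned}
\Lambda_{k,0}&=\{0\}, & \Lambda_{k,1}&=U_k\cap U_i\cap U_j,\\
\Lambda_{k,2}&=U_k\cap U_i, & \Lambda_{k,3}&=U_k\cap U_j,\\
\Lambda_{k,4}&=\Lambda_{k,2}+\Lambda_{k,3}, & \Lambda_{k,5}&=U_k\cap(U_i+U_j),
\end{aligned}
\label{eq:Lambda}
\end{equation}
and $\Lambda_{k,6}=U_k$.

A \emph{template} $\theta$ consists of such a triple and $m$ vectors of $V$, one for each symbol of a slot. Its dimension is $\dim V$. Let $L_q$ be the span of the vectors on the first $q$ layers, with $L_0=\{0\}$. For a state $\Nbf$, let $\Ubf^+$ be the triple with $U_k^+:=U_k+L_{N_k}$. For $a\in[0:5]$, define
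\begin{align}
P_{k,a}&:=U_k\cap\big(L_{N_k}+\Lambda_{k,a}(\Ubf^+)\big)\supseteq\Lambda_{k,a}(\Ubf),\label{eq:P}\\
g_{k,a}(\theta,\Nbf)&:=\dim P_{k,a}-\dim\Lambda_{k,a}(\Ubf).\label{eq:g}
\end{align}
We call $g_{k,a}$ a \emph{gain}. Gains add under direct sums of templates.

Let $\Rcal$ be the set of nonnegative rate triples such that
\begin{equation}
\ell R_k\le\EE[g_{k,a}(\theta,\Nbf)],\quad k\in[3],\ a\in[0:5],
\label{eq:region}
\end{equation}
for some random template $\theta$, independent of $\Nbf$, of dimension at most $11m$. There are finitely many such templates up to isomorphism. Hence $\Rcal$ is a polytope given by a finite, though large, linear program. We will show that $\Clin=\Rcal$. Two lemmas are needed first.

\begin{lemma}
\label{lem:dim}
Every template has the same gains, in all states, as some template of dimension at most $11m$.
\end{lemma}
\begin{IEEEproof}
We use the classical decomposition of three subspaces, in the form of~\cite[Lemma~2]{YaoJafar}. It gives
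\[
V=(\FF^2\otimes E)\oplus\bigoplus_{\emptyset\ne\Acal\subseteq[3]}V_\Acal,\quad
U_k=(e_k\otimes E)\oplus\bigoplus_{\Acal\ni k}V_\Acal,
\]
where $e_1,e_2$ is a basis of $\FF^2$ and $e_3=e_1+e_2$. The components of the $m$ vectors lie in subspaces $V'_\Acal\subseteq V_\Acal$ of dimension at most $m$, and in $\FF^2\otimes E'$ with $\dim E'\le2m$. Choosing complements splits the template into two summands. One has dimension at most $7m+4m$. In the other all $m$ vectors are zero, so its gains are zero.
\end{IEEEproof}

\begin{lemma}
\label{lem:P}
For user~1, and likewise for the other users,
\begin{align*}
P_{1,0}&=U_1\cap L_{N_1},\\
P_{1,1}&=U_1\cap\big(L_{N_1}+(U_2^+\cap U_3^+)\big),\\
P_{1,2}&=U_1\cap(U_2+L_{N_{12}}),\\
P_{1,3}&=U_1\cap(U_3+L_{N_{13}}),\\
P_{1,4}&=P_{1,2}+P_{1,3},\\
P_{1,5}&=U_1\cap(U_2+U_3+L_{N_{123}}).
\end{align*}
Moreover $P_{1,1}\subseteq P_{1,2}\cap P_{1,3}$, with equality if $N_1\le N_{23}$.
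\end{lemma}
\begin{IEEEproof}
Put $L=L_{N_1}\subseteq U_1^+$. For any subspace $B$, the modular law gives $U_1\cap(L+(U_1^+\cap B))=U_1\cap(L+B)$. This proves the formulas for $a\ne4$.

Any $B$ with $L\subseteq B\subseteq U_1^+$ equals $L+(U_1\cap B)$. Therefore $L+\Lambda_{1,4}(\Ubf^+)=L+P_{1,2}+P_{1,3}$, and intersecting with $U_1$ proves the case $a=4$.

The inclusion follows from the formulas. If, say, $N_1\le N_2$, then $L\subseteq U_2^+$, so $L+(U_2^+\cap U_3^+)=U_2^+\cap(U_3^++L)$. This gives equality.
\end{IEEEproof}

\paragraph*{Outer Bounds}
Consider a linear code. Let $\Omega_k$ be the space of linear forms in $W_k$, and let $\Omega=\Omega_1\oplus\Omega_2\oplus\Omega_3$. Let $S_k(t)$ be the span of the forms received by user $k$ up to slot $t$, and put $U_k(t):=\Omega_k+S_k(t)$. Define the \emph{deficits}
\[
d_{k,a}(t):=\dim U_k(t)-\dim\big(S_k(t)+\Lambda_{k,a}(\Ubf(t))\big).
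\]
They satisfy $0=d_{k,6}\le d_{k,a}\le d_{k,0}\le b_k$, and $d_{k,a}(0)=b_k$ for $a\le5$. If $d_{k,0}(n)=0$, then user $k$ can decode. Otherwise, given $\Nbf^n$, some nonzero form in $W_k$ is independent of its observations, and it errs with probability at least $1/2$.

\begin{theorem}[COF: outer bound for linear codes]
\label{thm:linouter}
For three users and any state distribution, $\Clin\subseteq\Rcal$.
\end{theorem}
\begin{IEEEproof}
The triple $\Ubf=\Ubf(t-1)$ and the forms sent in slot $t$ make up a template $\theta_t$. It is a function of $\Nbf^{t-1}$, so it is independent of $\Nbf_t$. Also $\Ubf(t)=\Ubf^+$.

Write $S_k=S_k(t-1)$ and $B=S_k+L_{N_k}+\Lambda_{k,a}(\Ubf^+)$. Then $U_k+B=U_k^+$, and $U_k\cap B=S_k+P_{k,a}$ by the modular law. Hence
\[
d_{k,a}(t)=\dim(U_k^+/B)=\dim U_k-\dim(S_k+P_{k,a}),
\]
and so
\begin{multline}
d_{k,a}(t-1)-d_{k,a}(t)\\
=\dim(S_k+P_{k,a})-\dim(S_k+\Lambda_{k,a}(\Ubf)).
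\label{eq:drop}
\end{multline}
The right side lies between $0$ and $g_{k,a}(\theta_t,\Nbf_t)$. Since $\EE[d_{k,a}(n)]\le2P_eb_k$, summing over $t$ yields
\[
(1-2P_e)\frac{b_k}{n}\le\frac1n\sum_{t\in[n]}\EE[g_{k,a}(\theta_t,\Nbf_t)].
\]
Choose $t$ uniformly in $[n]$ and apply Lemma~\ref{lem:dim}. For $P_e\le1/2$ this shows $(1-2P_e)(R_1,R_2,R_3)\in\Rcal$. The claim follows because $\Rcal$ is closed.
\end{IEEEproof}

Four of the six constraints per user, namely $a\in\{0,2,3,5\}$, have counterparts for arbitrary codes. The next lemma is the standard cooperation argument behind Theorem~\ref{thm:LTD}, applied to all orderings of the users with the same code. We use it only to bound the gap to capacity.

\begin{lemma}
\label{lem:outer}
If $(R_1,R_2,R_3)\in\Ccal$, then there are nondecreasing set functions $\mu_q$, $q\in[\Qsf]$, with $\mu_q(\emptyset)=0$ and $\mu_q([3])=1$, such that
\begin{equation}
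R_k\le\sum_{q}p_{\Bcal}\big(\mu_q(\Bcal)-\mu_q(\Acal)\big)
\label{eq:outer}
\end{equation}
whenever $k\notin\Acal$ and $\Bcal=\Acal\cup\{k\}$.
\end{lemma}
\begin{IEEEproof}
Measure entropy in packets, and let
\[
h_{q,t}(\Acal):=H(X_{q,t}\mid X_t^{q-1},W_\Acal,Y_\Acal^{t-1},\Nbf^{t-1}).
\]
This lies in $[0,1]$, is nonincreasing in $\Acal$, and is zero for $\Acal=[3]$. The state $\Nbf_t$ is independent of the messages, the past and the current input. By Fano's inequality and the chain rule,
\begin{align*}
&nR_k-o(n)\le I(W_k;Y_\Bcal^n,\Nbf^n\mid W_\Acal)\\
&=\sum_{t,q}p_\Bcal\, I(W_k;X_{q,t}\mid X_t^{q-1},W_\Acal,Y_\Bcal^{t-1},\Nbf^{t-1})\\
&\le\sum_{t,q}p_\Bcal\big(h_{q,t}(\Acal)-h_{q,t}(\Bcal)\big).
\end{align*}
Set $\mu_q(\Acal)=1-\frac1n\sum_th_{q,t}(\Acal)$ for $\Acal\ne\emptyset$. Setting $\mu_q(\emptyset)=0$ only weakens the bound. The admissible functions form a compact set, so we may pass to a limit.
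\end{IEEEproof}

\paragraph*{Inner Bounds}
One stationary rule achieves all of $\Rcal$. A \emph{morphism} from a triple $\bar\Ubf$ with sum $\bar V$ to a triple $\Ubf$ is a linear map $f$ on $\bar V$ with $f(\bar U_k)\subseteq U_k$ for all $k$. The morphisms form a vector space. In each slot, the transmitter maps a template into its current triple by a random morphism.

\begin{lemma}
\label{lem:morph}
Let $a\in[0:5]$ and $v\in\bar U_k\setminus\Lambda_{k,a}(\bar\Ubf)$. If $f$ is a uniformly random morphism, then $f(v)$ is uniform on a subspace $H_v$ such that
\[
H_v+\Lambda_{k,a}(\Ubf)\supseteq\Lambda_{k,a'}(\Ubf)\quad\text{for some }a'\in[a+1:6].
\]
\end{lemma}
\begin{IEEEproof}
The map $f\mapsto f(v)$ is linear, so $f(v)$ is uniform on its image $H_v$. Take $k=1$.

Suppose $\Acal\subseteq\{2,3\}$ and $v\notin\sum_{i\in\Acal}\bar U_i$. Choose a linear functional $\phi$ that vanishes on this sum and has $\phi(v)=1$. For every $w\in\bigcap_{i\notin\Acal}U_i$, the map $\phi(\cdot)w$ is a morphism, so $w\in H_v$. This settles five cases:
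\begin{itemize}
\item for $a=0$, use $\Acal=\emptyset$ and $a'=1$;
\item for $a=1$, one of $\Acal=\{3\},\{2\}$ applies, with $a'=2$ or $3$;
\item for $a\in\{2,3\}$, use $\Acal=\{a\}$ and $a'=4$;
\item for $a=5$, use $\Acal=\{2,3\}$ and $a'=6$.
\end{itemize}

For $a=4$, choose $\phi$ on $\bar U_1$ that vanishes on $\Lambda_{1,4}(\bar\Ubf)$ and has $\phi(v)=1$. Since $\phi$ vanishes on $\bar U_1\cap\bar U_3$, it extends to a functional $\phi_2$ on $\bar V$ that vanishes on $\bar U_3$. Likewise it extends to $\phi_3$ vanishing on $\bar U_2$. Write any $w\in\Lambda_{1,5}(\Ubf)$ as $w_2+w_3$ with $w_i\in U_i$, and put
\[
f=\phi_2(\cdot)w_2+\phi_3(\cdot)w_3.
\]
This map sends $\bar U_1,\bar U_2,\bar U_3$ into the spans of $w,w_2,w_3$, respectively. So it is a morphism with $f(v)=w$, and $a'=5$ works.
\end{IEEEproof}

\begin{theorem}[COF: linear capacity region]
\label{thm:main}
For three users, any $\Qsf$, $\FF$ and $\ell$, and any state distribution, $\Clin=\Rcal$.
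\end{theorem}
\begin{IEEEproof}
By Theorem~\ref{thm:linouter} only achievability is needed. Fix rates and a template distribution satisfying~\eqref{eq:region}. Let $b_k=\lceil n\ell R_k\rceil$ and $h=\lceil n^{2/3}\rceil$. Take $n$ so large that $h\ge11m$, and hence $h\ge\ell R_k$.

\emph{The scheme.} In slot $t\in[n]$, draw a template $\bar\theta_t$ from the given distribution, independently of the past. Draw a uniform morphism $f_t$ from its triple $\bar\Ubf$ to $\Ubf=\Ubf(t-1)$. Send the $m$ linear forms that are the images of its vectors. For now, all terminals share this randomness.

\emph{One slot.} For $a\le5$, call $(k,a)$ \emph{clear} at a given time if $d_{k,a}\ge d_{k,a'}+h$ for all $a'\in[a+1:6]$. Suppose this holds at time $t-1$, and let $B=S_k(t-1)+\Lambda_{k,a}(\Ubf)$. Condition on the past and on $\bar\theta_t$. By Lemma~\ref{lem:morph}, each $v\in\bar U_k\setminus\Lambda_{k,a}(\bar\Ubf)$ has
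\[
\Pr[f_t(v)\in B]=|\FF|^{\dim B-\dim(H_v+B)}\le|\FF|^{-h}.
\]
So, except with probability $|\FF|^{11m-h}$, the map
\[
\bar U_k/\Lambda_{k,a}(\bar\Ubf)\to U_k/B
\]
induced by $f_t$ is injective.

The space in~\eqref{eq:P} is built by sums and intersections. Hence $f_t$ maps the space $P_{k,a}$ of $\bar\theta_t$ into the space $P_{k,a}$ of the actual transmission. By~\eqref{eq:drop}, injectivity then implies
\begin{equation}
d_{k,a}(t-1)-d_{k,a}(t)\ge g_{k,a}(\bar\theta_t,\Nbf_t).
\label{eq:progress}
\end{equation}
By the union bound, with probability tending to one, \eqref{eq:progress} holds for all $t,k,a$ such that $(k,a)$ is clear at time $t-1$.

The gains in~\eqref{eq:progress} are bounded and i.i.d.\ over $t$, with mean at least $\ell R_k$. By Hoeffding's inequality and a union bound, with probability tending to one we also have
\begin{equation}
\sum_{t\in\mathcal I}g_{k,a}(\bar\theta_t,\Nbf_t)\ge|\mathcal I|\,\ell R_k-h
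\label{eq:lln}
\end{equation}
for all $k,a$ and all intervals $\mathcal I\subseteq[n]$.

\emph{All slots.} On these two events, we claim that
\begin{equation}
d_{k,a}(t)\le(n-t)\ell R_k+3h(6-a),\quad t\in[0:n].
\label{eq:induction}
\end{equation}
We use downward induction on $a$. The case $a=6$ is trivial. If $(k,a)$ is clear throughout $[0:t]$, then $d_{k,a}(t)\le b_k-t\ell R_k+h$, which suffices. Otherwise let $t_0\le t$ be the last time at which it is not clear. The induction hypothesis gives
\[
d_{k,a}(t_0)\le(n-t_0)\ell R_k+3h(5-a)+h.
\]
Deficits never increase. By~\eqref{eq:progress} and~\eqref{eq:lln}, slots $t_0+2,\ldots,t$ lower $d_{k,a}$ by at least $(t-t_0-1)\ell R_k-h$. Since $\ell R_k\le h$, this proves~\eqref{eq:induction}.

\emph{Termination.} By~\eqref{eq:induction}, $d_{k,0}(n)\le18h$, so each user lacks at most $18h$ linear forms. Repeat each of them on layer~1 until its user receives it. A user with $R_k=0$ lacks nothing. A user with $R_k>0$ has $\Pr[N_k\ge1]>0$, by~\eqref{eq:region} with $a=0$. Thus $\lceil n^{3/4}\rceil$ extra slots suffice with probability tending to one.

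Finally, fix a value of the shared randomness whose error probability is at most the average. The result is a linear code.
\end{IEEEproof}

Note that the scheme has no phases and needs no large field. The proof does rely on the finite list~\eqref{eq:Lambda}. Sums and intersections of four subspaces can generate arbitrarily many subspaces, so the argument does not give a finite description for four users.

\begin{table*}[t]
\centering
\caption{Small templates on one layer and the mean gains $\EE[g_{1,a}]$ of user 1.}
\label{tab:templates}
\begin{tabular}{llcccccc}
\toprule
Name & Vectors & $a=0$ & $a=1$ & $a=2$ & $a=3$ & $a=4$ & $a=5$\\
\midrule
$\tp A$ & $x=u_{123}$ & $p_1$ & 0 & 0 & 0 & 0 & 0\\
$\tp B_{12}$ & $x=u_{12}$ & $p_1$ & $p_{13}$ & 0 & $p_{13}$ & 0 & 0\\
$\tp C_1$ & $x=u_1=v_2+v_3$ & $p_1$ & $\kappa$ & $p_{12}$ & $p_{13}$ & $p_{123}$ & 0\\
$\tp C_2$ & $x=u_2=v_1+v_3$ & 0 & 0 & 0 & $p_{13}$ & $p_{13}$ & 0\\
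$\tp D_1$ & $x=u_1$ & $p_1$ & $\kappa$ & $p_{12}$ & $p_{13}$ & $p_{123}$ & $p_{123}$\\
$\tp E$ & $x=u_{12}+u_{13}+u_{23}$ & 0 & $\sigma-s$ & $p_{12}$ & $p_{13}$ & 0 & 0\\
$\tp F$ & $x=u_1+u_2=v_1+v_3=w_2+w_3$ & 0 & 0 & $p_{12}$ & $p_{13}$ & $\sigma$ & 0\\
$\tp G_1$ & $x=u_1+u_2=v_1+v_3$ & 0 & 0 & $p_{12}$ & $p_{13}$ & $\sigma$ & $p_{123}$\\
$\tp G_2$ & $x=u_1+u_2=v_2+v_3$ & 0 & 0 & $p_{12}$ & 0 & $p_{12}$ & 0\\
$\tp H_{12}$ & $x=u_1+u_2$ & 0 & 0 & $p_{12}$ & 0 & $p_{12}$ & $p_{123}$\\
$\tp I$ & $x=u_1+u_2+u_3$ & 0 & 0 & 0 & 0 & 0 & $p_{123}$\\
$\tp J$ & $x=u_{12}-u_{13},\quad x'=u_{13}-u_{23}$ & $p_1$ & $\sigma$ & $p_{12}$ & $p_{13}$ & 0 & 0\\
\bottomrule
\end{tabular}
\end{table*}

We next evaluate~\eqref{eq:region} on direct sums of the small templates in Table~\ref{tab:templates}. Each occupies one symbol of one layer, except $\tp J$, which occupies two symbols of one layer. In each row, $V$ is generated by the letters $u,v,w$ shown, subject only to the displayed equations. The space $U_k$ is spanned by the letters whose subscript contains $k$. Other subscripts on the names are obtained by relabeling users, and a user with $U_k=\{0\}$ has zero gains. The table uses
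\begin{align*}
\sigma&:=p_{12}+p_{13},\\
\kappa&:=\sigma-p_{123}=\Pr[N_{12}\ge q,\ N_{13}\ge q].
\end{align*}

The entries follow from Lemma~\ref{lem:P}. For example, in $\tp F$ the spaces $P_{1,2}$ and $P_{1,3}$ grow from $\{0\}$ to the spans of $u_1$ and $v_1$ when $N_{12}\ge q$ and $N_{13}\ge q$, respectively. So $g_{1,4}=g_{1,2}+g_{1,3}$ and $g_{1,1}=0$. In $\tp E$ they grow from the spans of $u_{12}$ and $u_{13}$ to $U_1$. So $g_{1,1}=g_{1,2}+g_{1,3}$, unless only user~1 receives the layer. In that case $P_{1,1}$ is the span of $u_{12}+u_{13}$, and one unit is lost. In $\tp J$ nothing is lost, because $x,x',u_{23}$ span $V$.

\begin{table*}[t]
\centering
\caption{The five templates assigned to each family in the proof of Theorem~\ref{thm:gap}, as seen by user 1.}
\label{tab:lists}
\begin{tabular}{lllll}
\toprule
Minimal members of $\Fcal$ & Five templates & $(c_0,c_2,c_3,c_5)$ & $\Gamma_1$ & $\Gamma_4$\\
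\midrule
$\{1\},\{2\},\{3\}$ & $2\tp A,\ \tp B_{12},\ \tp B_{13},\ \tp B_{23}$ & $(p_1,0,0,0)$ & $\sigma$ & 0\\
$\{1\},\{2\}$ & $3\tp B_{12},\ \tp C_1,\ \tp C_2$ & $(p_1,0,p_{13},0)$ & $3p_{13}+\kappa$ & $p_{123}+p_{13}$\\
$\{1\},\{2,3\}$ & $4\tp C_1,\ \tp E$ & $(p_1,p_{12},p_{13},0)$ & $4\kappa+\sigma-s$ & $4p_{123}$\\
$\{2\},\{1,3\}$ & $4\tp C_2,\ \tp E$ & $(0,0,p_{13},0)$ & $\sigma-s$ & $4p_{13}$\\
$\{1\}$ & $4\tp D_1,\ \tp E$ & $(p_1,p_{12},p_{13},p_{123})$ & $4\kappa+\sigma-s$ & $4p_{123}$\\
$\{1,2\},\{1,3\},\{2,3\}$ & $2\tp E,\ 3\tp F$ & $(0,p_{12},p_{13},0)$ & $2\sigma-2s$ & $3\sigma$\\
$\{1,2\},\{1,3\}$ & $3\tp G_1,\ \tp D_1,\ \tp E$ & $(0,p_{12},p_{13},p_{123})$ & $\kappa+\sigma-s$ & $3\sigma+p_{123}$\\
$\{1,2\},\{2,3\}$ & $3\tp G_2,\ \tp D_2,\ \tp E$ & $(0,p_{12},0,0)$ & $\sigma-s$ & $3p_{12}$\\
$\{1,2\}$ & $4\tp H_{12},\ \tp E$ & $(0,p_{12},0,p_{123})$ & $\sigma-s$ & $4p_{12}$\\
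$\{1,2,3\}$ & $5\tp I$ & $(0,0,0,p_{123})$ & 0 & 0\\
\bottomrule
\end{tabular}
\end{table*}

\begin{theorem}[COF: capacity region to within $4/5$]
\label{thm:gap}
For three users and any state distribution, $\frac45\Ccal\subseteq\Clin\subseteq\Ccal$.
\end{theorem}
\begin{IEEEproof}
Take a point of $\Ccal$ and the functions $\mu_q$ of Lemma~\ref{lem:outer}. For each symbol of layer $q$, draw $\xi$ uniformly in $(0,1]$ and set $\Fcal=\{\Acal:\mu_q(\Acal)\ge\xi\}$. This family is closed under supersets, contains $[3]$, and does not contain $\emptyset$.

Let $c_0,c_2,c_3,c_5$ be the values of
\[
p_{\Acal\cup\{1\}}\,\mathbf 1\{\Acal\cup\{1\}\in\Fcal,\ \Acal\notin\Fcal\}
\]
for $\Acal=\emptyset,\{2\},\{3\},\{2,3\}$, respectively. By~\eqref{eq:outer}, each satisfies $\sum_q\EE[c_a]\ge R_1$.

Table~\ref{tab:lists} assigns five templates to every possible $\Fcal$, consistently with relabeling of the users. Use one of the five, chosen uniformly, on the symbol. By symmetry it suffices to check user~1. Let $\Gamma_a$ be the sum of its five mean gains of index $a$. Then
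\begin{equation}
\begin{gathered}
\Gamma_a\ge4c_a,\quad a\in\{0,2,3,5\},\\
\Gamma_1\ge2c_0+c_2+c_3,\qquad\Gamma_4\ge2c_2+2c_3.
\end{gathered}
\label{eq:Gamma}
\end{equation}
Indeed, all $c_a$ are zero if user~1 is in no minimal member of $\Fcal$. Up to exchanging users 2 and 3, the other cases are the rows of Table~\ref{tab:lists}. In each row, \eqref{eq:Gamma} follows from Table~\ref{tab:templates} and from
\[
s\le p_1\le\kappa\le p_{1i}\le p_{123},\quad i\in\{2,3\}.
\]

The coefficients on each right side of~\eqref{eq:Gamma} add up to four. Averaging and summing over all symbols gives $\EE[g_{1,a}]\ge\frac45\ell R_1$ for all $a$. Now apply Theorem~\ref{thm:main}.
\end{IEEEproof}

The gap is smaller for the sum rate of \emph{exchangeable} users, meaning that the distribution of $\Nbf$ is invariant under permutations. Let $\Rlin\le\Rcap\le\Rout$ be the largest equal rates in $\Clin$, in $\Ccal$, and in the region of Theorem~\ref{thm:LTD}. By symmetry and convexity, the largest sum rates are three times these values. The minimax theorem gives
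\begin{align}
\Rout&=\min_{\omega}\sum_q\max(\omega_1p_1,\,\omega_2p_{12},\,\omega_3p_{123})\label{eq:outdual}\\
&=\max_{\alpha}\ \min_{j\in[3]}\ \sum_q\alpha_{j,q}\,p_{[j]},\label{eq:outprimal}
\end{align}
where $\omega$ and each $(\alpha_{1,q},\alpha_{2,q},\alpha_{3,q})$ are probability vectors.

The templates $\tp A,\tp J,\tp E,\tp F,\tp I$ treat all users alike. For $a=0,1,4,5$, their mean gains per symbol are
\begin{equation}
\begin{array}{c|cccc}
 & a=0 & a=1 & a=4 & a=5\\\hline
\tp A & p_1 & 0 & 0 & 0\\
\tp J & p_1/2 & p_{12} & 0 & 0\\
\tp E & 0 & 2p_{12}-s & 0 & 0\\
\tp F & 0 & 0 & 2p_{12} & 0\\
\tp I & 0 & 0 & 0 & p_{123}
\end{array}
\label{eq:sym}
\end{equation}
Their gains for $a=2,3$ are at least the average of those for $a=1,4$, so those two constraints can be dropped. Each layer can be shared among these templates in any proportions, provided $\ell$ is even when $\tp J$ is used.

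\begin{theorem}[COF: sum capacity for exchangeable users]
\label{thm:exch}
For three exchangeable users,
\[
\tfrac{18}{19}\Rout\le\Rlin\le\Rcap\le\Rout.
\]
Further, let $\alpha$ attain~\eqref{eq:outprimal}, and for each layer put
\[
\beta_q=\begin{cases}
\alpha_{2,q}&\text{if }s=0,\\
\min(\alpha_{1,q},\alpha_{2,q})&\text{if }s>0\text{ and $\ell$ is even},\\
0&\text{otherwise.}
\end{cases}
\]
If $2\sum_q\beta_qp_{12}\ge\Rout$, then the sum capacity is $3\Rout$, and linear codes achieve it. In particular, this holds if the two largest of $N_1,N_2,N_3$ are always equal.
\end{theorem}
\begin{IEEEproof}
Exchangeability gives $s\le p_{12}-p_1$, $2s\le p_{12}$ and $p_{123}=p_{12}+s$. Therefore
\[
2p_{12}-s\ge\max\big(2p_1,\tfrac32p_{12}\big),\qquad 2p_{12}\ge\tfrac43p_{123}.
\]
On layer $q$, give the templates the shares
\begin{align*}
\tp A&:\tfrac{18}{19}\alpha_{1,q}, & \tp E&:\tfrac1{19}\alpha_{1,q}+\tfrac{32}{57}\alpha_{2,q},\\
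\tp I&:\tfrac{18}{19}\alpha_{3,q}, & \tp F&:\tfrac{25}{57}\alpha_{2,q}+\tfrac1{19}\alpha_{3,q}.
\end{align*}
By~\eqref{eq:outprimal} and~\eqref{eq:sym}, all four total gains are at least $\frac{18}{19}\Rout$, because
\[
2\cdot\tfrac1{19}+\tfrac32\cdot\tfrac{32}{57}=2\cdot\tfrac{25}{57}+\tfrac43\cdot\tfrac1{19}=\tfrac{18}{19}.
\]

For the second claim, choose $\eta\in[0,1]$ with $2\eta\sum_q\beta_qp_{12}=\Rout$. Start from the shares $\alpha_{1,q},\alpha_{2,q},\alpha_{3,q}$ for $\tp A,\tp F,\tp I$. On layers with $s=0$, move $\eta\beta_q$ from $\tp F$ to $\tp E$. On the other layers, move $\eta\beta_q$ from each of $\tp A$ and $\tp F$ to $\tp J$. The totals for $a=0,5$ do not change. The total for $a=1$ becomes $\Rout$, and the total for $a=4$ is at least $2\Rout-\Rout$.

If the two largest states always tie, then $s=0$ on every layer, and the condition follows from~\eqref{eq:outprimal}.
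\end{IEEEproof}

For i.i.d.\ users, no template improves on the sum rate given by~\eqref{eq:sym}, however it couples the layers.

\begin{theorem}[COF: linear sum capacity for i.i.d.\ users]
\label{thm:iid}
Let $N_1,N_2,N_3$ be i.i.d. For a probability vector $\lambda=(\lambda_0,\lambda_1,\lambda_4,\lambda_5)$, define
\begin{multline*}
\gamma_q(\lambda):=\max\big\{\lambda_0p_1,\ \tfrac12\lambda_0p_1+\lambda_1p_{12},\\
\lambda_1(2p_{12}-s),\ 2\lambda_4p_{12},\ \lambda_5p_{123}\big\}.
\end{multline*}
Then
\begin{equation}
\Rlin\le\min_\lambda\sum_{q\in[\Qsf]}\gamma_q(\lambda),
\label{eq:iid}
\end{equation}
with equality if $\ell$ is even. For any $\FF$ and $\ell$, the infimum of $\Rlin/\Rout$, over all $\Qsf$ and all such channels with $\Rout>0$, is $18/19$.
\end{theorem}
\begin{IEEEproof}
For even $\ell$, achievability follows from~\eqref{eq:sym}, Theorem~\ref{thm:main} and the minimax theorem.

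For the converse we may assume $\lambda_4\le\lambda_1$. Indeed, if $\lambda_4>\lambda_1$, replacing both by their average does not increase any $\gamma_q$. By Theorem~\ref{thm:linouter}, it suffices to show that every template satisfies
\begin{equation}
\sum_{k}\sum_{a\in\{0,1,4,5\}}\lambda_a\EE[g_{k,a}]\le3\ell\sum_q\gamma_q(\lambda).
\label{eq:goal}
\end{equation}

\emph{Step 1: a budget for each layer.} Let $\delta_a=\delta_a(q)\ge0$ be the increase in $\sum_kg_{k,a}$ from the state $(q-1,q-1,q-1)$ to the state $(q,q,q)$. Define
\begin{align*}
\Delta_k&:=g_{k,2}+g_{k,3}-g_{k,1}-g_{k,4}\\
&\phantom{:}=\dim(P_{k,2}\cap P_{k,3})-\dim P_{k,1}.
\end{align*}
By Lemma~\ref{lem:P}, $\Delta_k\ge0$, and $\Delta_k=0$ when the three states are equal. Hence $\delta_1+\delta_4=\delta_2+\delta_3$.

Write $U_\Acal=\sum_{i\in\Acal}U_i$ and
\[
\rho(\Acal)=\dim(U_\Acal+L_q)-\dim(U_\Acal+L_{q-1}).
\]
From $q-1$ to $q$, the dimension of $U_k\cap(U_\Acal+L_q)$ grows by $\rho(\Acal)-\rho(\Acal\cup\{k\})$. Along any ordering of the users, these increments telescope to $\rho(\emptyset)\le\ell$. Summing over the six orderings gives
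\begin{equation}
\delta_0+\tfrac12\delta_1+\tfrac12\delta_4+\delta_5\le3\ell.
\label{eq:budget}
\end{equation}

\emph{Step 2: mean gains.} By Lemma~\ref{lem:P},
\begin{equation}
\begin{gathered}
\sum_k\EE[g_{k,0}]=\sum_qp_1\delta_0,\quad\sum_k\EE[g_{k,5}]=\sum_qp_{123}\delta_5,\\
\sum_k\EE[g_{k,2}+g_{k,3}]=\sum_qp_{12}(\delta_1+\delta_4).
\end{gathered}
\label{eq:means}
\end{equation}
Let $A_u=U_1\cap(U_2+L_u)$ and $B_u=U_1\cap(U_3+L_u)$. For $u\le v$, the spaces $A_u+B_v$ and $A_v+B_u$ have sum $A_v+B_v$, and both contain $A_u+B_u$. So
\begin{multline*}
\dim(A_u+B_v)+\dim(A_v+B_u)\\
\ge\dim(A_u+B_u)+\dim(A_v+B_v).
\end{multline*}
Now $P_{1,4}=A_{N_{12}}+B_{N_{13}}$, and the pair $(N_{12},N_{13})$ is exchangeable. The same holds for the other users. Therefore
\begin{equation}
\sum_k\EE[g_{k,4}]\ge\sum_qp_{12}\delta_4.
\label{eq:g4}
\end{equation}

\emph{Step 3: the loss when one user is strictly strongest.} For $u<v$, let $\Delta_k(u,v)$ be the value of $\Delta_k$ when $N_k=v$ and the other two states equal $u$. We claim that
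\begin{equation}
\sum_k\Delta_k(u,v)\ge\sum_{q=u+1}^{v}\big(\tfrac12\delta_1-\delta_0\big).
\label{eq:loss}
\end{equation}
For each $k$, the terms are differences of dimensions of spaces $U_k\cap B$ with $B\supseteq L_u$. Passing to $V/L_u$ lowers each such dimension by $\dim(U_k\cap L_u)$. So we may assume $L_u=\{0\}$.

Put $L=L_v$ and $Z=U_1\cap U_2\cap U_3$. With $i,j$ the other users, let
\begin{align*}
D_k&=\dim\big(U_k\cap(U_i+L)\cap(U_j+L)\big)-\dim Z,\\
T_k&=(U_k+L)\cap U_i\cap U_j,\qquad\tau_k=\dim(T_k/Z).
\end{align*}
The right side of~\eqref{eq:loss} equals $\sum_k\big(\frac12D_k-\dim(U_k\cap L)\big)$. For $C=U_i\cap U_j$, the dimension formula gives
\[
\dim(U_k\cap(L+C))=\dim T_k+\dim(U_k\cap L)-\dim(C\cap L).
\]
The left side is $\dim P_{k,1}$ in the state considered. Hence
\[
\Delta_k(u,v)\ge D_k-\tau_k-\dim(U_k\cap L).
\]
The spaces $T_i$ and $T_j$ intersect in $Z$, and both lie in $U_k\cap(U_i+L)\cap(U_j+L)$. Thus $\tau_i+\tau_j\le D_k$, and so $\sum_k\tau_k\le\frac12\sum_kD_k$. This proves~\eqref{eq:loss}.

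\emph{Step 4: averaging the loss.} Let $r_q=\Pr[N_1\ge q]$, so that $p_1=r_q$, $p_{12}=r_q(2-r_q)$ and $s=r_q(1-r_q)^2$. Let $z_q$ be the point of $[0,(1-r_q)^2]$ closest to
\[
2-r_q-\lambda_0/(2\lambda_1),
\]
with $z_q=0$ if $\lambda_1=0$. Since $r_q$ is nonincreasing, $z_q$ is nondecreasing. So there is a random variable $M\in[0:\Qsf]$ with $\Pr[M<q]=z_q$ for $q\in[\Qsf]$.

We have $z_q\le\Pr[\max(N_i,N_j)<q]$. For each $k$ we can therefore realize $M$ so that $M\ge\max(N_i,N_j)$ and $M$ is independent of $N_k$. If $M<N_k$, raising $N_i$ and $N_j$ to $M$ leaves $P_{k,2}$ and $P_{k,3}$ unchanged and can only enlarge $P_{k,1}$. Thus $\Delta_k\ge\Delta_k(M,N_k)$ on this event, and $\Delta_k\ge0$ otherwise. The law of $(M,N_k)$ does not depend on $k$, so~\eqref{eq:loss} gives
\begin{equation}
\sum_k\EE[\Delta_k]\ge\sum_qr_qz_q\big(\tfrac12\delta_1-\delta_0\big).
\label{eq:meanloss}
\end{equation}

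\emph{Step 5: combining the bounds.} Write
\[
\lambda_1g_{k,1}+\lambda_4g_{k,4}=\lambda_1(g_{k,2}+g_{k,3}-\Delta_k)-(\lambda_1-\lambda_4)g_{k,4}.
\]
By~\eqref{eq:means}, \eqref{eq:g4} and~\eqref{eq:meanloss}, the left side of~\eqref{eq:goal} is at most
\begin{multline*}
\sum_q\Big[(\lambda_0p_1+\lambda_1r_qz_q)\,\delta_0+\lambda_1(2p_{12}-r_qz_q)\,\tfrac{\delta_1}2\\
+2\lambda_4p_{12}\,\tfrac{\delta_4}2+\lambda_5p_{123}\,\delta_5\Big].
\end{multline*}
Consider the coefficients of $\delta_0$ and $\delta_1/2$. If $z_q$ is not clipped, both equal $\frac12\lambda_0p_1+\lambda_1p_{12}$. If it is clipped from below, or $\lambda_1=0$, the larger one is $\lambda_0p_1$. If it is clipped from above, the larger one is $\lambda_1(2p_{12}-s)$. So all four coefficients are at most $\gamma_q(\lambda)$, and~\eqref{eq:budget} yields~\eqref{eq:goal}.

\emph{Step 6: sharpness.} For $\Qsf\ge2$, let $N_k=\Qsf$ with probability $\frac{5}{6(\Qsf-1)}$, and $N_k=1$ otherwise. As $\Qsf\to\infty$, the sums of $p_1,p_{12},p_{123},s$ over the identical layers $2,\ldots,\Qsf$ tend to $\frac56,\frac53,\frac52,\frac56$.

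In~\eqref{eq:outprimal}, use the shares $(1,0,0)$ on layer~1 and $(0,\frac35,\frac25)$ on the others. This gives $\Rout\ge1-o(1)$. In~\eqref{eq:iid}, use $\lambda=(8,4,3,4)/19$. This gives $\Rlin\le\frac8{19}+\frac{10}{19}+o(1)$. Theorem~\ref{thm:exch} supplies the matching lower bound on the ratio.
\end{IEEEproof}

\section{Numerical Evaluations}
\label{sec:numerical}
Both examples have three i.i.d.\ users. As a baseline we use the single-layer capacity of~\cite{Wang,GGT} separately on each layer. Its sum rate is
\[
\sum_q\frac{3}{1/p_1+1/p_{12}+1/p_{123}}.
\]

\paragraph*{Example~1}
Let $\Qsf=2$, let $N_k$ be uniform on $\{0,1,2\}$, and let $\ell$ be even. Then $(p_1,p_{12},p_{123})$ is $(\frac23,\frac89,\frac{26}{27})$ on layer~1 and $(\frac13,\frac59,\frac{19}{27})$ on layer~2.

The weights $\omega=(76,57,45)/178$ in~\eqref{eq:outdual} give $247/534$. The shares $(247,109,0)/356$ and $(0,61,117)/178$ in~\eqref{eq:outprimal} give the same value, so $\Rout=247/534$. For these shares,
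\[
2\sum_q\beta_qp_{12}=\tfrac{436}{801}>\Rout.
\]
By Theorem~\ref{thm:exch}, the sum capacity over all codes is exactly $247/178\approx1.388$. The baseline gives about $1.301$.

\paragraph*{Example~2}
Let $\Qsf=3$, let $N_k$ be uniform on $\{1,3\}$, and let $\ell$ be arbitrary. Every user receives layer~1. On layers 2 and 3, $(p_1,p_{12},p_{123})=(\frac12,\frac34,\frac78)$ and $s=\frac18$.

The weights $\omega=(7,7,6)/20$ give $7/8$ in~\eqref{eq:outdual}. So do the shares $(\frac78,\frac18,0)$ on layer~1 and $(0,\frac12,\frac12)$ on the other layers in~\eqref{eq:outprimal}. Hence $\Rout=7/8$.

In Theorem~\ref{thm:iid}, the weights $\lambda=(168,84,77,132)/461$ give $\Rlin\le399/461$. By~\eqref{eq:sym}, this rate is achieved by sharing layer~1 between $\tp A,\tp E$ in the ratio $399:62$, and each other layer among $\tp E,\tp F,\tp I$ in the ratio $100:133:228$.

The linear sum capacity is therefore $1197/461\approx2.597$ for every field and packet length. It lies above the baseline $110/47\approx2.340$, and strictly below the bound $21/8=2.625$ of Theorem~\ref{thm:LTD}.

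\section{Conclusions}
\label{sec:concl}
We determined the linear capacity region of the three-user LPE-BC with COF, for any number of layers and any state distribution. The region contains $4/5$ of the capacity region. For exchangeable users it gives at least $18/19$ of the sum capacity, and all of it under the condition of Theorem~\ref{thm:exch}.

The constraints with $a=1$ and $a=4$ in~\eqref{eq:region} are proved only for linear codes. Example~2 thus leaves two possibilities: either the outer bound of~\cite{LTD} is loose for three i.i.d.\ users at equal rates, or nonlinear codes outperform linear ones on that channel. Deciding between them is open, as is the best constant in Theorem~\ref{thm:gap}.

\begin{thebibliography}{11}
\bibitem{ElGamal} A.~El~Gamal, ``The feedback capacity of degraded broadcast channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~24, no.~3, pp.~379--381, 1978.
\bibitem{Ozarow} L.~H. Ozarow and S.~K. Leung-Yan-Cheong, ``An achievable region and outer bound for the Gaussian broadcast channel with feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~30, no.~4, 1984.
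\bibitem{MAT} M.~A. Maddah-Ali and D.~Tse, ``Completely stale transmitter channel state information is still very useful,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~7, 2012.
\bibitem{TseYates} D.~Tse and R.~Yates, ``Fading broadcast channels with state information at the receivers,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~6, 2012.
\bibitem{LTD} S.~Li, D.~Tuninetti, and N.~Devroye, ``On the capacity region of the layered packet erasure broadcast channel with feedback,'' arXiv:1901.01877, 2019.
\bibitem{Geng} Q.~Geng, H.~T. Do, R.~Wu, M.~Yuan, Y.~Li, and W.~Ding, ``On the capacity region of broadcast packet erasure relay networks with feedback,'' in \emph{Proc. IEEE ICC}, 2019; arXiv:1312.1727.
\bibitem{GT} L.~Georgiadis and L.~Tassiulas, ``Broadcast erasure channel with feedback -- capacity and algorithms,'' in \emph{Proc. Workshop on Network Coding, Theory and Applications}, 2009.
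\bibitem{Wang} C.-C. Wang, ``On the capacity of 1-to-$K$ broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~58, no.~2, pp.~931--956, 2012.
\bibitem{GGT} M.~Gatzianas, L.~Georgiadis, and L.~Tassiulas, ``Multiuser broadcast erasure channel with feedback -- capacity and algorithms,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~9, pp.~5779--5804, 2013.
\bibitem{WangHan} C.-C. Wang and J.~Han, ``The capacity region of two-receiver multiple-input broadcast packet erasure channels with channel output feedback,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, pp.~5597--5626, 2014.
\bibitem{YaoJafar} Y.~Yao and S.~A. Jafar, ``The capacity of 3 user linear computation broadcast,'' arXiv:2206.10049, 2022.
\end{thebibliography}
\end{document}
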